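\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\O}{{\mathcal O}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[A first order proof for Lipschitz learning]{A first order proof of the consistency of Lipschitz learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Calder proved that Lipschitz learning with finitely many labels converges, as the unlabeled data fill the torus, to the viscosity solution of an $\infty$-Laplace equation, which acquires a drift term when the weights are self-tuning. We give a short proof of this theorem in which the graph $\infty$-Laplacian is never expanded to second order. We use only that graph slopes of $C^1$ functions converge, and that the slope of a learned function cannot decrease along a steepest edge. The argument needs less of the kernel, the density and the bandwidth than the original one. It is self-contained apart from textbook facts, and includes the uniqueness of the limit.
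\end{abstract}

\maketitle

\section{Introduction}

When labels are scarce and data are plentiful, a common way to learn is to join similar data points by edges and interpolate the labels across the resulting graph. Suppose that the graph has vertices $\X$ and symmetric weights $w\geq 0$, and that labels $g$ are known on $\O\subset\X$. \emph{Lipschitz learning} \cite{KRSS} selects the extension $u$ of $g$ that minimizes the largest of the numbers $w(x,y)|u(x)-u(y)|$, then the second largest, and so forth. At each unlabeled vertex this extension satisfies the graph $\infty$-Laplace equation
\begin{equation}\label{eq:intro}
\max_{y\in\X}w(x,y)(u(y)-u(x))+\min_{y\in\X}w(x,y)(u(y)-u(x))=0.
\end{equation}

El Alaoui et al.\ \cite{ACRWJ} suggested that the method remains well-posed as the number of unlabeled points grows, but loses track of their distribution. Calder \cite{Calder} confirmed this for the usual geometric graphs, and showed that self-tuning weights restore the dependence on the distribution. Like Oberman's work on grids \cite{Oberman}, his proof rests on pointwise consistency. The left side of \eqref{eq:intro} is replaced by a nonlocal operator, whose maximum and minimum are then expanded to second order, since their first order parts cancel. This calls for a $C^2$ kernel and for $r_n^2\ll h_n^3$, where $h_n$ is the bandwidth and $r_n$ is the radius of the largest hole in the data. Uniqueness for the limiting equation is quoted from Jensen \cite{Jensen} and Juutinen \cite{Juutinen}.

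A second approach goes through shortest path distances. Le Gruyer \cite{LeGruyer} had treated networks whose weights are reciprocal edge lengths, showing that their limits are absolutely minimizing Lipschitz extensions once the graph distance converges. Bungert, Calder and Roith \cite{BCR} obtained convergence, with rates, for nonincreasing kernels and $r_n\ll h_n$. They prove comparison with graph distance functions, estimate these functions, and transfer the result to a nonlocal operator on an intermediate scale. Their main theorem concerns weights without the self-tuning factor. In both works the limit is an absolute minimizer, and a further equivalence theorem makes it a viscosity solution. The scaling $r_n\ll h_n$ also suffices for the $\Gamma$-convergence result of Roith and Bungert \cite{RB}, which does not single out the solution of \eqref{eq:intro}.

In this paper we pass directly from \eqref{eq:intro} to the viscosity inequality, with no second order expansion, nonlocal operator or graph distance. The limiting equation says that the weighted slope $a|\nabla u|$, where $a$ is a power of the density, is constant along gradient lines. Suppose that a test function $\phi$ touches the limit from above at a point where its weighted slope equals $\lambda$ and is decreasing in the uphill direction. An explicit formula raises $\phi$ to a function $\psi$ that still touches, and whose weighted slope is at most $\lambda$ in a whole neighborhood. On the graph, however, the learned function has slope at least $\lambda-o(1)$ near the touching point, and by \eqref{eq:intro} it keeps this slope as it climbs. It must therefore cross $\psi$, which is impossible.

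Several ingredients have a history. Monotonicity of the slope along steepest edges is familiar from tug-of-war games \cite{PSSW,AS12}, and is the discrete form of the increasing slope estimate for $\infty$-harmonic functions \cite{CEG}. Modifying a test function so as to control a Hamiltonian is the strategy behind derivations of the Aronsson equation \cite{BJW,Crandall,CWY}. Our uniqueness proof adapts that of Armstrong and Smart \cite{AS10}. What we add is the formula in Lemma \ref{lem:flatten} and the way it is combined with steepest ascent in Section \ref{sec:proof}.

\section{Main results}\label{sec:main}

We use the setting of \cite{Calder}. Let $|x-y|$ be the distance on $\T^d=\R^d/\Z^d$. Fix a nonempty finite set $\O\subset\T^d$ and labels $g:\O\to\R$. Let $X_n\subset\T^d$ have $n$ points, and put
\[
\X_n=X_n\cup\O,\qquad r_n=\sup_{x\in\T^d}\operatorname{dist}(x,\X_n).
\]
The kernel $\Phi:[0,\infty)\to[0,\infty)$ is continuous, with $\Phi\geq1$ on $(0,1)$ and $\Phi=0$ on $[2,\infty)$. For $h_n>0$ and $\alpha\in\R$, the degrees and weights are
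\[
d_n(x)=\frac{1}{nh_n^d}\sum_{y\in\X_n}\Phi\Big(\frac{|x-y|}{h_n}\Big),\qquad
w_n(x,y)=d_n(x)^\alpha d_n(y)^\alpha\,\Phi\Big(\frac{|x-y|}{h_n}\Big).
\]
We call $y$ a \emph{neighbor} of $x$ if $w_n(x,y)>0$, in which case $|x-y|<2h_n$. Let $L_nu(x)$ denote the left side of \eqref{eq:intro} for this graph, and let $u_n:\X_n\to\R$ be any solution of
\begin{equation}\label{eq:graph}
L_nu_n=0\ \text{ in }\X_n\setminus\O,\qquad u_n=g\ \text{ on }\O.
\end{equation}
We write $\Delta_\infty u=|\nabla u|^{-2}\,\nabla u\cdot\nabla^2u\,\nabla u$. Viscosity solutions are defined in Section \ref{sec:proof}.

The first theorem concerns the standard weights.

\begin{theorem}\label{thm:one}
Let $\alpha=0$, $h_n\to0$ and $r_n/h_n\to0$. Then the problem
\[
\Delta_\infty u=0\ \text{ in }\T^d\setminus\O,\qquad u=g\ \text{ on }\O
\]
has a unique viscosity solution $u$. It is Lipschitz, and $\max_{\X_n}|u_n-u|\to0$.
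\end{theorem}

The second concerns self-tuning weights.

\begin{theorem}\label{thm:two}
Let $\alpha\neq0$, $h_n\to0$ and $r_n/h_n\to0$. Assume that $R_n:=\max_{\X_n}|d_n-f|\to0$ for some positive $f\in C^1(\T^d)$. Then the problem
\begin{equation}\label{eq:pde}
\Delta_\infty u+2\alpha\nabla\log f\cdot\nabla u=0\ \text{ in }\T^d\setminus\O,\qquad u=g\ \text{ on }\O
\end{equation}
has a unique viscosity solution $u$. It is Lipschitz, and $\max_{\X_n}|u_n-u|\to0$.
\end{theorem}

\begin{remark}
These statements contain the two main theorems of \cite{Calder}, where the hypotheses are $\Phi\in C^2$, $f\in C^2$, $r_n^2/h_n^3\to0$ and $R_n/h_n\to0$. Positivity of $f$ is implicit there, since $\log f$ occurs in the equation. If $u_n$ is extended to $\T^d$ by its value at a closest vertex, as in \cite{Calder}, then the convergence is uniform on $\T^d$, because $u$ is Lipschitz and $r_n\to0$.
\end{remark}

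\begin{remark}
The function produced by Lipschitz learning exists and solves \eqref{eq:graph}; see \cite{KRSS}. The reason is brief. Truncating to $[\min g,\max g]$ increases none of the numbers $w_n(x,y)|u(x)-u(y)|$, so the successive minimizations can be carried out on a compact set. If $L_nu(x)\neq0$ at an unlabeled vertex, a small change of $u(x)$ lowers the largest of these numbers among the edges at $x$, and affects no other edge. Such a $u$ is therefore not the minimizer. We will not need uniqueness for \eqref{eq:graph}.
\end{remark}

We prove both theorems together, and their hypotheses are in force from now on. Set $a=f^{2\alpha}$, with $f\equiv1$ when $\alpha=0$. Where $\nabla\phi\neq0$, the operator in \eqref{eq:pde} can be written as
\begin{equation}\label{eq:A}
\A\phi:=\Delta_\infty\phi+\nabla\log a\cdot\nabla\phi=\nabla\log\big(a|\nabla\phi|\big)\cdot\nabla\phi .
\end{equation}

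\subsection{Outline}
Section \ref{sec:ascent} contains all that we use about the graph equation, and Section \ref{sec:cons} all that we use about test functions. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:conc} concludes. The uniqueness result that \cite{Calder} takes from the literature is proved in Appendix \ref{app:unique}.

\section{The steepest ascent principle}\label{sec:ascent}

Let $\kappa=\max_{s\geq0}s\Phi(s)>0$. For $u:\X_n\to\R$, define the slope from $x$ to $y$, and the upward and downward slopes at $x$, by
\[
D_nu(x,y)=\frac{w_n(x,y)}{\kappa h_n}\big(u(y)-u(x)\big),\qquad
S_n^\pm u(x)=\max_{y\in\X_n}\big(\pm D_nu(x,y)\big).
\]
Then $L_nu(x)=0$ means that $S_n^+u(x)=S_n^-u(x)$. By symmetry of the weights,
\begin{equation}\label{eq:sym}
D_nu(x,y)\leq S_n^-u(y)\qquad\text{and}\qquad \max_{\X_n}S_n^+u=\max_{\X_n}S_n^-u.
\end{equation}

\begin{lemma}[Steepest ascent]\label{lem:ascent}
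Let $u,\psi:\X_n\to\R$. If $L_nu(x)=0$ and $S_n^+\psi(x)<S_n^-u(x)$, then $x$ has a neighbor $y$ with
\[
S_n^-u(y)\geq S_n^-u(x)\qquad\text{and}\qquad (u-\psi)(y)>(u-\psi)(x).
\]
\end{lemma}

\begin{proof}
Choose $y$ with $D_nu(x,y)=S_n^+u(x)=S_n^-u(x)$. The first inequality follows from \eqref{eq:sym}. Since $D_nu(x,y)>D_n\psi(x,y)$, the vertex $y$ is a neighbor of $x$ and the second inequality holds.
\end{proof}

In particular, we recover the fact that $u_n$ minimizes the largest slope.

\begin{corollary}\label{cor:min}
If $\psi:\X_n\to\R$ equals $g$ on $\O$, then $\max_{\X_n}S_n^+u_n\leq\max_{\X_n}S_n^+\psi$.
\end{corollary}

\begin{proof}
Suppose that $\Lambda:=\max S_n^\pm u_n>\max S_n^\pm\psi$. By Lemma \ref{lem:ascent}, the maximum of $u_n-\psi$ over $\{S_n^-u_n=\Lambda\}$ can only be attained in $\O$, so $u_n\leq\psi$ on this set. Changing signs, $u_n\geq\psi$ on $\{S_n^+u_n=\Lambda\}$. Now take $x,y$ with $D_nu_n(x,y)=\Lambda$. Then $y$ lies in the first set and $x$ in the second, so $\Lambda\leq D_n\psi(x,y)$, a contradiction.
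\end{proof}

\section{First order consistency for smooth functions}\label{sec:cons}

The following lemma is our only consistency statement.

\begin{lemma}\label{lem:cons}
If $\phi\in C^1(\T^d)$, then $\max_{\X_n}\big|S_n^\pm\phi-a|\nabla\phi|\big|\to0$.
\end{lemma}

\begin{proof}
Take $n$ so large that $r_n\leq h_n<1/6$. For $x\in\X_n$, let $Z$ be the set of $z\in\R^d$ with $|z|\leq3$ and $x+h_nz\in\X_n$. It contains $0$ and accounts for all neighbors of $x$. Uniformly in $x$ and in $y=x+h_nz$ with $z\in Z$, we have
\[
w_n(x,y)=a(x)\Phi(|z|)+o(1),\qquad \frac{\phi(y)-\phi(x)}{h_n}=\nabla\phi(x)\cdot z+o(1).
\]
Hence
\[
S_n^\pm\phi(x)=\frac{a(x)}{\kappa}\max_{z\in Z}\big(\pm\nabla\phi(x)\cdot\Phi(|z|)z\big)+o(1).
\]
Over all $z\in\R^d$, this maximum would be $\kappa|\nabla\phi(x)|$, attained at a point with $|z|\leq2$. That point is within $r_n/h_n=o(1)$ of $Z$, and $z\mapsto\Phi(|z|)z$ is uniformly continuous.
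\end{proof}

Next we trade the second order inequality $\A\phi<0$ at one point for a first order inequality on a neighborhood.

\begin{lemma}\label{lem:flatten}
Let $\phi\in C^\infty(\T^d)$ satisfy $\lambda:=a(x_0)|\nabla\phi(x_0)|>0$ and $\A\phi(x_0)<0$. Then there is $\psi\in C^1(\T^d)$ with $\psi\geq\phi$, $\psi(x_0)=\phi(x_0)$, and $a|\nabla\psi|\leq\lambda$ near $x_0$.
\end{lemma}

\begin{proof}
For a constant $c>0$, set
\[
G=a^2|\nabla\phi|^2-\lambda^2,\qquad \psi=\phi+\tfrac c2\,(G_+)^2,
\]
where $G_+=\max\{G,0\}$. Then $\psi$ is $C^1$, and $\psi\geq\phi$ with equality at $x_0$. From $\nabla\psi=\nabla\phi+cG_+\nabla G$ we get
\[
a^2|\nabla\psi|^2-\lambda^2=G+G_+\big[\,2ca^2\,\nabla G\cdot\nabla\phi+c^2a^2G_+|\nabla G|^2\,\big].
\]
At $x_0$ we have $G=0$ and, by \eqref{eq:A}, $\nabla G\cdot\nabla\phi=2\lambda^2\A\phi<0$. Choose $c$ so that the bracket equals $-2$ at $x_0$. Near $x_0$ it is then at most $-1$, and the right side is at most $G-G_+\leq0$.
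\end{proof}

\section{Proof of main results}\label{sec:proof}

We begin with compactness, which is obtained by the usual chaining argument, as in \cite{Calder,LeGruyer}.

\begin{lemma}\label{lem:compact}
Every subsequence of $(u_n)$ has a further subsequence along which $\max_{\X_n}|u_n-u|\to0$, for some Lipschitz function $u$ on $\T^d$ with $u=g$ on $\O$.
\end{lemma}

\begin{proof}
Let $n$ be large; all constants are independent of $n$. Corollary \ref{cor:min} and Lemma \ref{lem:cons}, applied to a smooth extension of $g$, show that $S_n^+u_n$ is bounded. For $|x-y|<h_n$ the weights $w_n(x,y)$ are bounded away from zero, so $|u_n(x)-u_n(y)|\leq Ch_n$ for such pairs.

Given any $x,y\in\X_n$, cut a shortest segment between them into at most $2|x-y|/h_n+1$ pieces of length at most $h_n/2$, and move each division point to a closest vertex. Since $r_n<h_n/4$, consecutive vertices are less than $h_n$ apart. Summing gives
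\[
|u_n(x)-u_n(y)|\leq K(|x-y|+h_n).
\]
Thus the $K$-Lipschitz function $x\mapsto\min_{y\in\X_n}\big(u_n(y)+K|x-y|\big)$ on $\T^d$ is within $Kh_n$ of $u_n$ on $\X_n$, and in particular within $Kh_n$ of $g$ on $\O$. Apply the Arzel\`a--Ascoli theorem to these functions.
\end{proof}

\begin{definition}\label{def:visc}
A function $u\in C(\T^d)$ is a \emph{subsolution} if $\A\phi(x_0)\geq0$ whenever $x_0\notin\O$, $\phi\in C^\infty(\T^d)$, $\nabla\phi(x_0)\neq0$, and $u-\phi$ has a strict local maximum at $x_0$. It is a \emph{supersolution} if $-u$ is a subsolution. It is a \emph{viscosity solution} of \eqref{eq:pde} if it is both, and $u=g$ on $\O$.
\end{definition}

By means of a cutoff, we may use test functions that are only defined and smooth near $x_0$. In particular, this is the notion used in \cite{Calder}. The maximum need not be strict, since we can add $|x-x_0|^4$ to $\phi$. Uniqueness comes from the following comparison principle, which is proved in Appendix \ref{app:unique}.

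\begin{theorem}\label{thm:comp}
If $u$ is a subsolution, $v$ is a supersolution, and $u\leq v$ on $\O$, then $u\leq v$ on $\T^d$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:two}]
Let $u$ be a limit as in Lemma \ref{lem:compact}, and work along the corresponding subsequence. It is enough to show that $u$ is a subsolution. Indeed, the same argument then applies to $-u_n$, so $u$ is a viscosity solution. By Theorem \ref{thm:comp} there is only one, and hence the whole sequence converges to it.

Suppose that $\phi$ and $x_0$ are as in Definition \ref{def:visc}, with $\phi(x_0)=u(x_0)$, but that $\A\phi(x_0)<0$. Take $\lambda$ and $\psi$ from Lemma \ref{lem:flatten}. Choose a closed ball $B$ centered at $x_0$ and disjoint from $\O$, such that
\begin{equation}\label{eq:ball}
u<\phi\leq\psi\ \text{ on }B\setminus\{x_0\},\qquad a|\nabla\psi|\leq\lambda\ \text{ on }B.
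\end{equation}

Let $x_n$ maximize $u_n-\phi$ over $\X_n\cap B$. Comparison with a vertex closest to $x_0$ gives $(u-\phi)(x_n)\geq-o(1)$, so $x_n\to x_0$ by \eqref{eq:ball}. For large $n$ all neighbors of $x_n$ lie in $B$, and therefore $S_n^-u_n(x_n)\geq S_n^-\phi(x_n)$. By Lemma \ref{lem:cons}, there are positive numbers $\eps_n\to0$ with
\[
S_n^-u_n(x_n)\geq\lambda-\eps_n,\qquad S_n^+\psi<\lambda+\eps_n\ \text{ on }\X_n\cap B.
\]
For $n$ so large that $\eps_n<\lambda$, define
\[
E_n=\{x\in\X_n\cap B:\ S_n^-u_n(x)\geq\lambda-\eps_n\},\qquad
\psi_n=\frac{\lambda-\eps_n}{\lambda+\eps_n}\,\psi .
\]
Then $x_n\in E_n$, $\psi_n\to\psi$ uniformly, and $S_n^+\psi_n<S_n^-u_n$ on $E_n$.

Now let $y_n$ maximize $u_n-\psi_n$ over $E_n$. Comparison with $x_n$ gives
\[
(u-\phi)(y_n)\geq(u-\psi)(y_n)\geq(u-\psi)(x_n)-o(1),
\]
and the right side tends to zero. Hence $y_n\to x_0$ by \eqref{eq:ball}, and for large $n$ all neighbors of $y_n$ lie in $B$. Since $y_n\notin\O$, Lemma \ref{lem:ascent} provides a neighbor of $y_n$ that belongs to $E_n$ and has a larger value of $u_n-\psi_n$. This contradicts the choice of $y_n$.
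\end{proof}

\section{Conclusions}\label{sec:conc}

Although the continuum limit of Lipschitz learning solves a second order equation, first order information about the graphs is enough to identify it. The identification used only that the weights are symmetric, that the edges shrink, and that the slopes of $C^1$ functions converge. This explains why smoothness of the kernel and the speed of convergence of the degrees play no role, and why self-tuning weights need no separate treatment. The proof is qualitative, and does not recover the rates of \cite{BCR}.

\appendix

\section{Uniqueness of viscosity solutions}\label{app:unique}

We prove Theorem \ref{thm:comp} by the method of Armstrong and Smart \cite{AS10}, with Euclidean balls replaced by those of the metric
\[
\rho(x,y)=\inf_\gamma\int_0^1\frac{|\gamma'(s)|}{a(\gamma(s))}\,ds,
\]
where $\gamma$ ranges over piecewise $C^1$ paths from $x$ to $y$. Since $a$ is only $C^1$, we fix smooth positive functions $a_j\to a$ in $C^1(\T^d)$. Their metrics $\rho_j$ converge uniformly to $\rho$, because $a_j/a\to1$ uniformly. Each $\rho_j$ is the distance of a smooth Riemannian metric on a compact manifold, so we have two textbook facts \cite[Chapter 6]{Lee}, both evident when $a_j\equiv1$.
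\begin{enumerate}
\item[(i)] Any two points are joined by a $\rho_j$-shortest path.
\item[(ii)] There is $\delta_j>0$ such that, for every $y$, the function $\rho_j(y,\cdot)$ is smooth and satisfies $a_j|\nabla\rho_j(y,\cdot)|=1$ on $\{0<\rho_j(y,\cdot)<\delta_j\}$.
\end{enumerate}
By (i) and compactness, any two points have a $\rho$-midpoint. We write
\[
B(z,t)=\{x:\rho(z,x)\leq t\},\qquad u^t(z)=\max_{B(z,t)}u,\qquad v_t(z)=\min_{B(z,t)}v.
\]

The next lemma is a form of comparison with cones \cite{CEG}. Moving the vertex of the cone to gain smoothness is Calabi's trick \cite{Calabi}.

\begin{lemma}\label{lem:cone}
If $u$ is a subsolution, $t>0$ and $B(z,2t)\cap\O=\varnothing$, then $2u^t(z)\leq u(z)+u^{2t}(z)$.
\end{lemma}

\begin{proof}
For $\eps>0$ and $s\geq0$, let
\[
\theta(s)=\frac{u^{2t}(z)-u(z)}{2t}\,s+\eps\log(1+s),
\]
so that $\theta'>0>\theta''$. It suffices to show that $u-\theta(\rho(z,\cdot))\leq u(z)$ on $B(z,2t)$, for then $u^t(z)\leq u(z)+\theta(t)$ and we can let $\eps\to0$. This inequality holds at $z$ and wherever $\rho(z,\cdot)=2t$. Suppose that it fails elsewhere in the ball. Then, for large $j$, the maximum of $u-\theta(\rho_j(z,\cdot))$ over $B(z,2t)$ is attained at a point $x_j$ of the open set $\{0<\rho(z,\cdot)<2t\}$.

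Pick $y$ on a $\rho_j$-shortest path from $z$ to $x_j$ with $0<\rho_j(y,x_j)<\delta_j$, and put $q=\rho_j(z,y)+\rho_j(y,\cdot)$. Then $q\geq\rho_j(z,\cdot)$, with equality at $x_j$. So $u-\phi$ has a local maximum at $x_j$, where $\phi=\theta(q)$. By (ii), near $x_j$ the function $\phi$ is smooth and $a|\nabla\phi|=\theta'(q)\,a/a_j>0$. Hence \eqref{eq:A} gives
\[
0\leq\A\phi=\frac{\theta''(q)}{a_j^2}+\theta'(q)\,\nabla\log\frac{a}{a_j}\cdot\nabla q\qquad\text{at }x_j.
\]
The numbers $q(x_j)=\rho_j(z,x_j)$ and $|\nabla q(x_j)|=1/a_j(x_j)$ are bounded in $j$. So the first term stays below a negative constant, while the second tends to zero. This is a contradiction.
\end{proof}

As in \cite{LeGruyer,AS10}, we finish by breaking ties among maximum points according to the value of $u$.

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Suppose that $m:=\max(u-v)>0$. Since $u\leq v$ on $\O$, continuity lets us fix $t>0$ so small that
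\begin{equation}\label{eq:near}
u^t(z)-v_t(z)<m\qquad\text{whenever }B(z,2t)\cap\O\neq\varnothing.
\end{equation}
Let $M\geq m$ be the maximum of $u(x)-v(y)$ over all pairs with $\rho(x,y)\leq2t$, and let $\mu$ be the largest value of $u(x)$ among the maximizing pairs. The set
\[
F=\{z\in\T^d:\ u^t(z)\geq\mu,\ \ v_t(z)\leq\mu-M\}
\]
is nonempty, since it contains a midpoint of a maximizing pair with $u(x)=\mu$.

Let $z\in F$. By \eqref{eq:near}, the ball $B(z,2t)$ misses $\O$. Lemma \ref{lem:cone}, applied to $u$ and to $-v$, gives
\begin{equation}\label{eq:two}
2\mu\leq u(z)+u^{2t}(z),\qquad 2(\mu-M)\geq v(z)+v_{2t}(z).
\end{equation}
Subtracting, we find
\[
2M\leq\big[u^{2t}(z)-v(z)\big]+\big[u(z)-v_{2t}(z)\big].
\]
Neither bracket exceeds $M$, so both equal $M$. The first bracket thus comes from a maximizing pair, whence $u(z)\leq u^{2t}(z)\leq\mu$. Now \eqref{eq:two} forces $u(z)=u^{2t}(z)=\mu$, and so $v(z)=\mu-M$. It follows that $B(z,t)\subset F$.

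This holds for every $z\in F$ with the same $t$, and $\T^d$ is connected, so $F=\T^d$. But $F$ misses the nonempty set $\O$, a contradiction.
\end{proof}

\end{document}
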